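\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{The Probabilistic Profitable Tour Problem on a tree:\\ a dichotomy for utility functions of subexponential growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the probabilistic profitable tour problem, a company selects customers in advance and must then visit those among them who, independently, request a service. On a tree with $n$ nodes, Angelelli, Mansini and Rizzi maximize the expected profit in $O(n^2)$ time, using the fact that the optimal selections are nested as the road out of the depot gets cheaper. We determine how far these results extend to expected utility. Fix any non-decreasing utility function on $\R$ that is not constant on gains and grows subexponentially; it need not be continuous or computable. If it is linear or concave exponential, nested selections and $O(n^2)$ arithmetic operations and exponentials suffice. For every other such function, some trees of depth three require $2^{\Omega(n)}$ different optimal selections, and the problem is NP-hard on trees of depth three (under Turing reductions, with numbers in binary). If the function is also concave, the gain over selecting nobody cannot be approximated within any factor in polynomial time, unless $\mathrm{P}=\mathrm{NP}$.
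\end{abstract}

\section{Introduction}

In routing problems with profits, the choice of the customers is part of the decision. The profitable tour problem, which maximizes collected prizes minus travel costs, is NP-hard in general and easy on paths, cycles and trees \cite{ABST}. In its probabilistic version, contracts are signed before the requests are known. Each customer under contract then calls with a known probability, and a cheapest tour serves all the callers.

Angelelli, Mansini and Rizzi maximize the expected profit in $O(n^2)$ time on a line \cite{line} and on a tree \cite{tree}. For the tree case (PPTP-T), they discount the road leading to a sub-tree by a \emph{bonus}. They show that, as the bonus grows, the optimal sets of the sub-tree form a chain, which they call a \emph{matryoshka}, and that two matryoshkas can be merged in linear time.

A set of contracts with a good expected profit may still produce a heavy loss, for instance when only one remote customer calls. It is therefore natural to ask for which attitudes towards risk these results survive. The standard model is to maximize the expectation of a utility function $U$ of the profit of the tour.

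Several works deal with risk in related problems. Bruni et al.\ \cite{BBIB} give heuristics for a risk-averse profitable tour problem with random costs. For shortest paths with independent lengths, Loui \cite{Loui} shows that the usual dynamic programming principle singles out the linear and exponential utilities. This limits one method, and does not show that the remaining utilities are intractable. Li and Deshpande \cite{LD} obtain additive approximations for several combinatorial problems by approximating the utility with exponential sums. Hardness is known for particular objectives. Tail probabilities of weighted Bernoulli sums are \#P-hard to compute \cite{KRT}, and Goldberg and Rudolf \cite{GR} reduce \textsc{Subset Sum} to an unconstrained selection of risky items with an all-or-nothing payoff. We are not aware of an earlier classification of utility functions by the complexity of PPTP-T, or of the underlying problem of choosing among independent gambles.

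We give such a classification for all non-decreasing $U:\R\to\R$ that are not constant on $[0,\infty)$ and grow subexponentially. This class contains every increasing concave function, the usual S-shaped functions, and the step functions that measure the probability of reaching a positive target. The results are the following.
\begin{itemize}
\item For concave exponential utility, the matryoshka property holds and the problem is solved with $O(n^2)$ arithmetic operations and $O(n)$ exponentials, as in the linear case (Theorem \ref{T:algo}).
\item For every $U$ in the class that is neither linear nor exponential, varying the bonus can require $2^{\Omega(n)}$ different optimal sets (Theorem \ref{T:many}). This bound needs no complexity assumption.
\item For every such $U$, the problem is NP-hard under Turing reductions, with numbers in binary. If $U$ is also concave, it is NP-hard to approximate the gain over the empty selection within any factor (Theorem \ref{T:hard}).
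\end{itemize}
Both lower bounds hold on a tree with a single branching node and depth three. They are not caused by the difficulty of evaluating a solution. For $U(x)=x+1-e^{-x}$, any selection is evaluated with $O(n)$ operations, and $U$ is the sum of two tractable utilities, yet both lower bounds apply.

The proofs rest on the quantity $R''-RR'$, where $R=-U''/U'$ is the absolute risk aversion \cite{Pratt}. Its sign tells whether two small independent gambles make each other less attractive, a condition known as local properness \cite{PZ,GP}. A given $U$ may satisfy this condition nowhere, or may have no derivatives. Our main step shows that, unless $U$ is linear or exponential, the tree can always impose a background risk under which the condition holds strictly.

Section \ref{S:def} defines the problem. Section \ref{S:prop} establishes the structural properties of the two cases. The algorithm and the lower bounds follow in Section \ref{S:main}, and Section \ref{S:concl} lists what remains open. The existence of the background risk is proved in the Appendix.

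\section{Notation and problem definition}\label{S:def}

\subsection{Notation}

An instance is a tree with $n$ nodes, rooted at the depot. Each edge has a non-negative cost, which covers both traversals. Some nodes other than the depot are customers. Customer $v$ has a prize $p_v>0$ and issues a request with probability $\pi_v\in(0,1]$, independently of the others. We write $M$ for the sum of all prizes and costs.

For a set $S$ of customers, the random \emph{profit} $G(S)$ is the total prize of the members of $S$ who issue a request, minus the cost of the union of their paths to the depot. If $S$ lies in the sub-tree rooted at $v$, then $G_v(S)$ denotes the profit when the depot is moved to $v$. The probability that nobody in $S$ calls is $q(S)=\prod_{v\in S}(1-\pi_v)$. The symbol $\xi_t$ denotes a Bernoulli variable with mean $t$, independent of everything else.

Suppose that the depot has only one incident edge, the \emph{stem}, of cost $d$. A \emph{bonus} $x\in[0,d]$ lowers this cost to $d-x$. The other end of the stem is the \emph{hub}. We call the tree a \emph{valley} if the rest of it consists of paths of one or two edges, the \emph{legs}, hanging from the hub.

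\subsection{Problem definition}

\begin{definition}
A non-decreasing function $U:\R\to\R$ with $U(0)=0$ is \textbf{admissible} if it takes a positive value and, for every $\varepsilon>0$, satisfies $U(x)\le e^{\varepsilon x}$ for all large $x$. It has \textbf{constant absolute risk aversion} (is \textbf{CARA}) if it is a positive multiple of one of the functions
\[
u_0(x)=x,\qquad u_\gamma(x)=\frac{1-e^{-\gamma x}}{\gamma}\quad(\gamma>0).
\]
\end{definition}

The condition $U(0)=0$ is a normalization. If $U$ takes no positive value, the empty set is always optimal. The function $U$ is fixed and is not part of the input. The problem is
\[
z^*=\max_S\Phi(S),\qquad \Phi(S)=\E\,U(G(S)).
\]
Since $\Phi(\emptyset)=0$, the objective is the gain over signing no contract. For a tree with a stem, a \emph{cover} is a family of sets that contains an optimal set for every value of the bonus.

The values of $U$ may be irrational, so we allow a small additive error and only ask for a set as output.

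\begin{definition}
Consider a procedure that receives an instance with rational data and an integer $k\ge1$, and returns a set $S$.
\begin{itemize}
\item It is a \textbf{solver} if $\Phi(S)\ge z^*-2^{-k}$.
\item It is a \textbf{weak solver} if $\Phi(S)\ge-2^{-k}$, and $\Phi(S)>0$ whenever $z^*>2^{-k}$.
\end{itemize}
It is \textbf{polynomial} if its running time is polynomial in the encoding length, $k$ and $M$.
\end{definition}

An exact algorithm is a solver, and a solver is a weak solver. An algorithm that guarantees any positive fraction of $z^*$, even a fraction depending on the instance, is also a weak solver. The dependence on $M$ gives an algorithm the time to write down numbers such as $e^{\gamma M}$. In our hard instances, $M$ is bounded by a constant.

\section{Properties}\label{S:prop}

We first show that matryoshkas exist and can be merged under exponential utility. We then turn to the other utilities, and show that a valley can reproduce a concave quadratic function of a subset sum.

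\subsection{The matryoshka under exponential utility}

Fix $\gamma>0$. For a set $S$ in the sub-tree of $v$ and $\theta\in[0,1)$, let
\[
Z_v(S)=\E\,e^{-\gamma G_v(S)},\qquad \rho_v(S)=\frac{q(S)}{Z_v(S)}\in[0,1],\qquad H_v(S;\theta)=Z_v(S)-\theta q(S).
\]
For $U=u_\gamma$, the problem is to minimize $H_v(\cdot\,;0)$ at the depot.

Let $v'$ be the parent of $v$, joined to it by an edge of cost $c$. This edge is paid unless nobody calls, so
\begin{equation}\label{e:edge}
\begin{aligned}
Z_{v'}(S)&=q(S)+e^{\gamma c}\bigl(Z_v(S)-q(S)\bigr),\\
H_{v'}(S;\theta)&=e^{\gamma c}H_v\bigl(S;\,1-(1-\theta)e^{-\gamma c}\bigr).
\end{aligned}
\end{equation}
Call two disjoint sets $B,C$ in the sub-tree of $v$ \emph{separated} if the paths from $B$ to $v$ share no edge with those from $C$ to $v$. Then $G_v(B\cup C)$ is the sum of the independent variables $G_v(B)$ and $G_v(C)$. Hence $q$, $Z_v$ and $\rho_v$ are multiplicative, and
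\begin{equation}\label{e:union}
H_v(B\cup C;\theta)=Z_v(B)\,H_v\bigl(C;\theta\rho_v(B)\bigr).
\end{equation}
This identity plays the role of the enlarged bonus that, in \cite{tree}, one sub-tree offers to another.

The ratio $\rho_v(S)$ does not increase when $S$ grows. This is clear for $S\subseteq\{v\}$. The property passes to unions of separated sets by multiplicativity. It passes from $v$ to $v'$ because $\rho_{v'}=\rho_v/(\rho_v+e^{\gamma c}(1-\rho_v))$ is increasing in $\rho_v$.

\begin{definition}
Let $\mathbf B$ be a set of customers in the sub-tree of $v$. A \textbf{matryoshka} for $\mathbf B$ at $v$ is a chain of subsets of $\mathbf B$ that contains, for each $\theta\in[0,1)$, a minimizer of $H_v(\cdot\,;\theta)$ over all subsets of $\mathbf B$.
\end{definition}

We store a chain as a list of customers in which the relevant prefixes are marked with their values $q$ and $Z_v$.

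\begin{proposition}\label{P:merge}
Given matryoshkas at $v$ for two separated sets $\mathbf B$ and $\mathbf C$, a matryoshka for $\mathbf B\cup\mathbf C$ can be computed with $O(1+|\mathbf B|+|\mathbf C|)$ operations.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:merge}]
We omit the index $v$. The lines $\theta\mapsto H(B;\theta)$ of a chain are sorted by slope, so a stack yields their lower envelope in linear time. This leaves sets $B_0\subset\dots\subset B_r$ with strictly decreasing $q$, and thresholds $1=s_0>\dots>s_r>s_{r+1}=0$, such that $B_i$ is a minimizer on $[s_{i+1},s_i)$. Obtain sets $C_j$ and thresholds $s'_j$ in the same way.

Give the step from $B_{i-1}$ to $B_i$ the key $s_i\rho(B_{i-1})$, and the step from $C_{j-1}$ to $C_j$ the key $s'_j\rho(C_{j-1})$. Note that $\rho(B_{i-1})>0$, because $q(B_{i-1})>q(B_i)\ge0$. Along each chain the keys are thus strictly decreasing. Start from $B_0\cup C_0$ and perform all the steps in non-increasing order of key. This is a merge of two sorted lists. We claim that the resulting chain is a matryoshka.

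Fix $\theta$. By \eqref{e:union}, a best completion of any $C\subseteq\mathbf C$ is the set $B_i$ whose interval contains $\theta\rho(C)$, and symmetrically. Start from a minimizer and alternately replace each of its two parts with this best completion of the other. All the sets obtained are minimizers. The index of the best completion is a non-decreasing function of the index of the set being completed. As usual for monotone best responses \cite{Topkis}, the successive indices $i$ therefore form a monotone sequence, which becomes constant. We reach a minimizer $B_i\cup C_j$ with
\[
s_{i+1}\le\theta\rho(C_j)<s_i,\qquad s'_{j+1}\le\theta\rho(B_i)<s'_j.
\]
Let $\mu=\theta\rho(B_i)\rho(C_j)$. If $i\ge1$, then $s_i\rho(B_{i-1})>\theta\rho(C_j)\rho(B_{i-1})\ge\mu$. If $i<r$, then $s_{i+1}\rho(B_i)\le\mu$. The same holds for the other chain. So $B_i\cup C_j$ results from performing exactly the steps with key greater than $\mu$, and it belongs to the merged chain.
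\end{proof}

\subsection{Valleys and gambles}

A \emph{gamble} $X_i$ takes a value $g_i>0$ with probability $t_i\in(0,1)$, and a value $-l_i<0$ otherwise. For independent gambles $X_1,\dots,X_m$ and $J\subseteq\{1,\dots,m\}$, put $X_J=\sum_{i\in J}X_i$. A valley can offer a free choice of gambles on top of a compulsory random amount.

\begin{proposition}\label{P:valley}
Let $W=w+\sum_{j=1}^r p_j\xi_{\pi_j}$, with $w\in\R$ and $p_j,\pi_j>0$, be independent of the gambles. There are a valley with $2+r+2m$ nodes and a map $S\mapsto J(S)$ such that, for every admissible $U$ and every bonus $x\in[0,1]$, the values
\[
V(J)=\E\,U(x+W+X_J)
\]
satisfy the following.
\begin{enumerate}
\item[(a)] If $S$ does not contain the hub, then $\Phi(S)\le0$.
\item[(b)] If $S$ contains the hub, then $\Phi(S)\le V(J(S))$.
\item[(c)] For every $J$, some set $S$ has $\Phi(S)=V(J)$.
\end{enumerate}
\end{proposition}

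\begin{proof}[Proof of Proposition \ref{P:valley}]
For each $j$, attach to the hub, at cost zero, a leaf with prize $p_j$ and probability $\pi_j$. For each gamble, attach a leg with two customers. The first is reached at cost $l_i+g_i$, and has prize $g_i$ and probability $1$. The second follows at cost zero, and has prize $l_i+g_i$ and probability $t_i$. Selecting both contributes $X_i$ to the profit. Selecting only the first contributes $-l_i$, and selecting only the second contributes $0$. Let $J(S)$ be the set of legs whose two customers are both in $S$.

Let the stem cost $d$ be $1+|w|$ plus the sum of all these prizes. Give the hub prize $d+w$ and probability $1$. Without the hub, no revenue exceeds $d-x$, so $G(S)\le0$ in every outcome. With the hub, $G(S)\le x+W+X_{J(S)}$ in every outcome. Equality holds when $S$ consists of the hub, all the one-edge legs and the legs in $J$. The claims follow because $U$ is non-decreasing.
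\end{proof}

\subsection{The background risk}

For a four times differentiable function $F$, at points where $F'>0$, put
\[
R_F=-\frac{F''}{F'},\qquad \lambda_F=-R_F',\qquad \kappa_F=R_F''-R_FR_F'.
\]
In terms of the ratios $F_j=F^{(j)}/F'$, these are
\begin{equation}\label{e:kappa}
\lambda_F=F_3-F_2^2,\qquad \kappa_F=-\bigl(F_4-2F_2F_3+F_2^3\bigr).
\end{equation}
Both vanish for CARA functions, and they still vanish after any independent bounded risk is added to the argument. The next result, proved in the Appendix, is a strong converse.

\begin{proposition}\label{P:back}
Let $U$ be admissible and not CARA. There are rationals $h,P>0$, $w_1\le w_2$ and $\alpha\in[0,1)$ with the following properties. Let $N$ be a sum of six independent uniform variables on $[0,h]$, and let
\[
Y=w_1+(w_2-w_1)\xi_\alpha+N,\qquad \bar U(x)=\E\,U(x+Y).
\]
Then $\bar U$ is of class $C^5$ and $\bar U(P)>0$. Moreover, the function
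\[
F(x)=(1-\beta)\bar U(x)+\beta\bar U(x+P)
\]
satisfies
\begin{equation}\label{e:good}
F'(0)>0,\qquad \kappa_F(0)>0,\qquad \lambda_F(0)\ne0
\end{equation}
for each of the following choices of $\beta\in(0,1)$:
\begin{itemize}
\item the \textbf{positive background}: a suitable rational $\beta$ with $F(0)>0$;
\item the \textbf{neutral background}, available when $U$ is concave: in this case $\bar U(0)<0$, and $\beta$ is defined by $F(0)=0$.
\end{itemize}
\end{proposition}

For the lower bounds we fix such a function $U$ and one of the two backgrounds. All constants depend only on this choice. From now on, $F_2,F_3,F_4,\kappa,\lambda$ denote values at $0$, and $\hat F=(F-F(0))/F'(0)$.

The background can be built into a valley. A uniform variable on $[0,h]$ is $h$ times a number whose binary digits are independent fair bits. Let $Y_K$ be obtained from $Y$ by keeping $K$ digits of each of the six variables. Then $Y-6h2^{-K}\le Y_K\le Y$, and the monotonicity of $U$ gives
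\begin{equation}\label{e:trunc}
\bar U(x-6h2^{-K})\le\E\,U(x+Y_K)\le\bar U(x).
\end{equation}
Let $W_K=Y_K+P\xi_{\beta'}$, where $\beta'\in(0,1)$ is a rational within $2^{-K}$ of $\beta$. For the positive background we take $\beta'=\beta$. After null terms are dropped, $W_K$ has the form required by Proposition \ref{P:valley}, with $r\le6K+2$. Since $\bar U$ is locally Lipschitz,
\begin{equation}\label{e:sim}
\E\,U(x+W_K)=F(x)+O(2^{-K})\quad\text{uniformly for bounded }x.
\end{equation}

\subsection{The interaction of small gambles}

Let $a_1,\dots,a_m$ be positive integers with sum $L$. Let $b\in\{0,\dots,L\}$, and put $a(J)=\sum_{i\in J}a_i$. We write $O^*(\delta^j)$ for a quantity whose absolute value is at most $CL^c\delta^j$, for constants $C$ and $c$. We let $\delta$ be the largest power of two below $c_0L^{-c_1}$, where the constant $c_0>0$ is sufficiently small and $c_1$ is sufficiently large. Each of the finitely many bounds $O^*(\delta)$ used below is then smaller than any prescribed constant, while $\log(1/\delta)=O(1+\log L)$.

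\begin{proposition}\label{P:quad}
Given rationals within $\delta^3$ of $F_2,F_3,F_4$, one can compute in polynomial time gambles $X_i$ with values $-\delta$ and $\delta a_i$ such that, for all $J$ and all $|x|\le(1+\kappa/|\lambda|)L\delta^2$,
\begin{equation}\label{e:quad}
\E\,\hat F(x+X_J)=\hat F(x)+\frac{\lambda\delta^2x}{2}\,a(J)+\frac{\kappa\delta^4}{8}\bigl(2b\,a(J)-a(J)^2\bigr)+O^*(\delta^5).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:quad}]
Let $T(y)=y+F_2y^2/2+F_3y^3/6+F_4y^4/24$. All arguments of $\hat F$ in \eqref{e:quad} are $O^*(\delta)$, so it suffices to prove the formula with $T$ in place of $\hat F$.

Let $\tilde T$ and $\tilde\kappa$ be obtained by using the given rationals in $T$ and in \eqref{e:kappa}. Define $t_i$ by the linear equation
\[
t_i\tilde T(\delta a_i)+(1-t_i)\tilde T(-\delta)=\frac{\tilde\kappa\delta^4}{8}\,a_i(2b-a_i).
\]
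The right-hand side is $O^*(\delta^4)$, while $\tilde T(\delta a_i)>\delta/2$ and $\tilde T(-\delta)<-\delta/2$. Hence $t_i\in(0,1)$. Also,
\begin{equation}\label{e:single}
\E\,T(X_i)=\frac{\kappa\delta^4}{8}\,a_i(2b-a_i)+O^*(\delta^5).
\end{equation}
Put $\mu_i=\E X_i$ and $\sigma_i=\E X_i^2$. By \eqref{e:single}, $\mu_i=-F_2\sigma_i/2+O^*(\delta^3)$, which is $O^*(\delta^2)$. The identity $(X_i+\delta)(X_i-\delta a_i)=0$ gives $\sigma_i=\delta^2a_i+\delta(a_i-1)\mu_i$. Therefore
\begin{equation}\label{e:moments}
\sigma_i=\delta^2a_i+O^*(\delta^3),\qquad \mu_i=-\tfrac12F_2\delta^2a_i+O^*(\delta^3).
\end{equation}
Treat $x$ as one more variable $X_0$, with $\mu_0=x$ and $\sigma_0=x^2$. Expanding the powers of $x+X_J$ and using independence, we obtain
\begin{align*}
\E\,T(x+X_J)={}&\sum_i\E\,T(X_i)\\
&+\sum_{i<j}\Bigl[F_2\mu_i\mu_j+\frac{F_3}{2}(\mu_i\sigma_j+\sigma_i\mu_j)+\frac{F_4}{4}\sigma_i\sigma_j\Bigr]+O^*(\delta^5),
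\end{align*}
with indices in $J\cup\{0\}$. Indeed, there are $O(L^4)$ omitted monomials. Each has the form $X_i^3X_j$ or contains at least two variables to the first power in total degree at least three. Its expectation is $O^*(\delta^5)$, because every mean is $O^*(\delta^2)$.

By \eqref{e:moments} and \eqref{e:kappa}, up to $O^*(\delta^5)$, the bracket equals $-\kappa\delta^4a_ia_j/4$ when $i\ge1$, and $\lambda\delta^2xa_j/2$ when $i=0$. Adding these terms to $T(x)$ and to \eqref{e:single} gives \eqref{e:quad}.
\end{proof}

\section{The algorithm and the lower bounds}\label{S:main}

\subsection{A quadratic algorithm for constant risk aversion}

\begin{theorem}\label{T:algo}
Let $U$ be a positive multiple of $u_\gamma$, with $\gamma\ge0$. An optimal set can be found with $O(n^2)$ arithmetic operations and comparisons and $O(n)$ exponentials. Every tree with a stem has a cover of at most $n$ nested sets. If $\gamma$ is rational, there is a polynomial solver.
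\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:algo}]
For $\gamma=0$, the algorithm and the nested cover are those of \cite{tree}. For $\gamma>0$, we compute a matryoshka for the sub-tree of each node $v$ as follows.
\begin{enumerate}
\item Start with the chain $\emptyset\subset\{v\}$ if $v$ is a customer, and with $\emptyset$ alone otherwise.
\item For each child of $v$, compute its matryoshka recursively, update the values $Z$ by \eqref{e:edge}, and merge it into the current chain by Proposition \ref{P:merge}.
\end{enumerate}
At the depot, we return a member of the chain with the smallest $Z$.

\textbf{Correctness.} The map $\theta\mapsto1-(1-\theta)e^{-\gamma c}$ sends $[0,1)$ into itself. By \eqref{e:edge}, a matryoshka at a child is thus a matryoshka at its parent, whatever the cost of the edge. Induction proves the algorithm correct. The same remark shows that the matryoshka at the hub is a cover.

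\textbf{Complexity.} There are $n-1$ updates and merges, each of cost $O(n)$. To obtain a solver, round the numbers $e^{\gamma c}$ and $e^{\gamma p_v}$ up to multiples of $2^{-K}$. This changes each cost and prize by at most $2^{-K}/\gamma$. It changes each $\Phi(S)$ by at most $2^{-k-1}$ for a suitable $K=O(k+M+\log n)$. Solve the rounded instance in exact rational arithmetic. Every stored number is some $q(S)$ or $Z_v(S)$, or is obtained from these by a bounded number of operations. These values are multilinear in the rationals $\pi_v$, $e^{-\gamma p_v}$ and $e^{\gamma c}$, and have polynomial size. For $\gamma=0$ no rounding is needed, and the same size argument applies to $q(S)$ and the expected profits.
\end{proof}

\subsection{The number of optimal sets}

\begin{theorem}\label{T:many}
Let $U$ be admissible and not CARA. For every $m\ge1$ there is a valley with rational data and $O(m)$ nodes in which every cover has at least $2^m$ sets.
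\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:many}]
Use the positive background, and apply Proposition \ref{P:quad} with $a_i=2^{i-1}$ and $b=0$. Let $2^{-K}=\delta^5$, so that $K=O(m)$. Build the valley of Proposition \ref{P:valley} for these gambles and $W=W_K-\frac12$. It has $O(m)$ nodes.

For $\nu\in\{0,\dots,2^m-1\}$, put $x_\nu=\kappa\delta^2\nu/(2\lambda)$ and consider the bonus $\frac12+x_\nu\in[0,1]$. By \eqref{e:sim} and \eqref{e:quad},
\[
V(J)=F(x_\nu)+F'(0)\frac{\kappa\delta^4}{8}\bigl(\nu^2-(a(J)-\nu)^2\bigr)+O^*(\delta^5).
\]
The only maximizer of $V$ is the set $J$ with $a(J)=\nu$, and its value is positive because $F(0)>0$. Thus every optimal set $S$ for this bonus contains the hub and has $a(J(S))=\nu$. Different values of $\nu$ require different sets.
\end{proof}

\subsection{Hardness}

A reduction needs $F_2,F_3,F_4$ and $\beta$ to many digits, although $U$ need not be computable. We obtain these numbers from the solver itself, by the standard gamble method of utility elicitation. Only finitely many rational constants depending on $U$ are built into the reduction.

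\begin{proposition}\label{P:elicit}
Suppose that we can call a solver, in the case of the positive background, or a weak solver, in the case of the neutral one. Then $F_2,F_3,F_4$ and $\beta$ can be computed within $2^{-k}$ in time polynomial in $k$. All calls have precision parameter $O(k)$ and concern valleys with $M=O(1)$.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:elicit}]
We use the following observation. Let an affine function of $t$ have slope at least a positive constant and a zero in $(0,1)$. Suppose that a test gives its sign correctly, except where its value is $O(2^{-K})$. Then $K$ bisection steps locate the zero within $O(2^{-K})$.

We first show how to compute $\varphi(y)=c\,(F(y)-F(0))$ within $O(2^{-K})$, for small rational $y>0$ and a fixed constant $c>0$. All calls use the precision parameter $K$, which we take larger than a suitable constant.

\emph{Positive background.} Let $D=F(0)-F(-1)$. This is positive, since $F$ is non-decreasing and $F'(0)>0$. Build the valley for $W_K$ and one gamble, which equals $y$ with probability $t$ and $-1$ otherwise. With bonus zero,
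\[
V(\{1\})-V(\emptyset)=t\bigl(F(y)-F(0)\bigr)-(1-t)D+O(2^{-K}).
\]
Since $V(\emptyset)\ge F(0)/2$, the solver returns a set $S$ containing the hub. Then $J(S)$ reveals the sign of the above difference whenever its absolute value exceeds $2^{-K}$. Bisection locates $t^*=D/(D+F(y)-F(0))$, which is bounded away from zero. Take $\varphi(y)=1/t^*-1$, so that $c=1/D$. Here $\beta$ is a known rational.

\emph{Neutral background.} Fix $y_0>0$ with $\bar U(y_0)<0$; then $y_0<P$. For rationals $y\in[0,y_0]$ and $y'\in[P,P+y_0]$, build the valley for $W=y+Y_K+(y'-y)\xi_t$, with no gambles. With bonus zero, \eqref{e:trunc} gives
\[
V(\emptyset)=(1-t)\bar U(y)+t\bar U(y')+O(2^{-K}).
\]
The output of a weak solver contains the hub if $V(\emptyset)>2^{-K}$, and does not if $V(\emptyset)<-2^{-K}$. Bisection locates the number $t^*$ with $t^*/(1-t^*)=-\bar U(y)/\bar U(y')$, which is bounded away from $0$ and $1$. The pair $(y,y')=(0,P)$ gives $\beta$. Together with the pairs $(y,P)$ and $(0,P+y)$, it gives $\bar U(y)/\bar U(P)$ and $\bar U(P+y)/\bar U(P)$. From these we obtain $\varphi(y)=F(y)/\bar U(P)$.

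In both cases $\varphi$ is of class $C^5$ and $\varphi(0)=0$. For $1\le j\le4$,
\[
\varphi^{(j)}(0)=s^{-j}\sum_{i=0}^j(-1)^{j-i}\binom ji\varphi(is)+O(s).
\]
Take $s=2^{-k-O(1)}$ and $2^{-K}=s^5$. This determines $F_j=\varphi^{(j)}(0)/\varphi'(0)$ within $O(s)$.
\end{proof}

We can now complete the classification.

\begin{theorem}\label{T:hard}
Let $U$ be admissible and not CARA. Unless $\mathrm P=\mathrm{NP}$, the following hold, even on valleys with $M$ bounded by a constant depending only on $U$.
\begin{enumerate}
\item[(a)] There is no polynomial solver.
\item[(b)] If $U$ is concave, there is no polynomial weak solver. In particular, no polynomial time algorithm guarantees any positive fraction of $z^*$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{T:hard}]
We give a Turing reduction from the NP-complete problem \textsc{Subset Sum} \cite{Karp}: given positive integers $a_1,\dots,a_m$ and $b\le\sum_ia_i$, decide whether $a(J)=b$ for some $J$. Use the positive background for (a) and the neutral one for (b). In both cases $F(0)\ge0$.

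Let $2^{-K}=\delta^5$. Compute $F_2,F_3,F_4$ and $\beta$ within $2^{-K}$ by Proposition \ref{P:elicit}. Then compute the gambles of Proposition \ref{P:quad} and the number $\tilde\kappa$ from its proof. Put
\[
s=\frac{\tilde\kappa\delta^4}{8}\Bigl(b^2-\frac12\Bigr).
\]
Build the valley for these gambles and $W=W_K-s$. Call the solver or weak solver on it, with bonus zero and precision parameter $K$. Answer yes if and only if the returned set $S$ satisfies $a(J(S))=b$.

\textbf{Correctness.} A positive answer is always right. Put $\Gamma=F'(0)\kappa\delta^4/8$. Since $s=O^*(\delta^4)$, formulas \eqref{e:sim} and \eqref{e:quad} with $x=-s$ give
\[
V(J)=F(0)+\Gamma\Bigl(\frac12-(a(J)-b)^2\Bigr)+O^*(\delta^5).
\]
By the choice of $\delta$, the error term and $2^{-K}$ are both smaller than $\Gamma/8$ in absolute value. Suppose that some $J$ has $a(J)=b$. Then $z^*\ge F(0)+3\Gamma/8$. A solver returns a set with $\Phi(S)>F(0)$, and so does a weak solver when $F(0)=0$. By Proposition \ref{P:valley}, $S$ contains the hub and $V(J(S))>F(0)$. Every $J$ with $a(J)\ne b$ has $V(J)\le F(0)-3\Gamma/8$. Hence $a(J(S))=b$.

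\textbf{Complexity.} We have $K=O(1+\log L)$. The valley has $O(m+K)$ nodes and rational data of polynomial size. The amounts in $W$ add up to a constant, and $\sum_i(l_i+g_i)\le2\delta L\le1$. Thus $M=O(1)$.
\end{proof}

\subsection{The growth condition}

For valleys, the growth condition in Theorem \ref{T:hard} cannot be relaxed to any exponential rate.

\begin{proposition}\label{P:growth}
For every rational $\varepsilon>0$, the function $U(x)=e^{\varepsilon x}+e^{2\varepsilon x}-2$, whose absolute risk aversion is not constant, has a polynomial solver on valleys.
\end{proposition}

\begin{proof}[Proof of Proposition \ref{P:growth}]
Let $v$ be the hub, and put $Z^{(j)}(S)=\E\,e^{j\varepsilon G_v(S)}$. As in \eqref{e:edge},
\[
\Phi(S)=\sum_{j=1}^2\Bigl(e^{-j\varepsilon d}Z^{(j)}(S)+(1-e^{-j\varepsilon d})q(S)\Bigr)-2.
\]
Replace the probabilities equal to $1$ by $1-2^{-K}$. Then $\Phi$ is a convex function of the vector $(\log q,\log Z^{(1)},\log Z^{(2)})$. This vector is a sum of one term for the hub and one for each leg, and each term is chosen among at most four vectors. Round these vectors to multiples of $2^{-K}$. For a suitable $K=O(k+M+\log n)$, the two modifications change $\Phi$ by at most $2^{-k-2}$.

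The maximum is attained at a vertex of the Minkowski sum of the convex hulls of the choices. The summands lie in $\R^3$ and have $O(n)$ edges in total, so every partial sum has $O(n^2)$ vertices \cite{GS}. Add the summands one at a time, keeping only the vertices and one selection for each. Finally, evaluate the remaining selections within $2^{-k-2}$ and return the best one.
\end{proof}

\section{Conclusions}\label{S:concl}

Among admissible utility functions, the nested optimal sets of PPTP-T persist exactly under constant absolute risk aversion. Unless $\mathrm P=\mathrm{NP}$, no other admissible function allows a polynomial algorithm. The worst-case size of a smallest cover is either at most $n$ or $2^{\Omega(n)}$, with nothing in between.

Our reduction uses exponentially small gambles. It therefore does not establish strong NP-hardness, and it does not exclude an additive error $\varepsilon$ in time polynomial in $1/\varepsilon$. We also leave open the classification of exponentially growing utilities, such as the one in Proposition \ref{P:growth}, on general trees.

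\begin{thebibliography}{99}
\bibitem{ABST} E. Angelelli, C. Bazgan, M. G. Speranza and Z. Tuza (2014). Complexity and approximation for traveling salesman problems with profits. \emph{Theoretical Computer Science} 531, 54--65.
\bibitem{tree} E. Angelelli, R. Mansini and R. Rizzi (2022). Solving the probabilistic profitable tour problem on a tree. arXiv preprint. Journal version: A polynomial-time algorithm for the probabilistic profitable tour problem on a tree, \emph{Mathematics of Operations Research}, doi:10.1287/moor.2022.0306.
\bibitem{line} E. Angelelli, R. Mansini and R. Rizzi (2023). Solving the probabilistic profitable tour problem on a line. \emph{Optimization Letters} 17, 1873--1888.
\bibitem{BBIB} M. E. Bruni, L. Brusco, G. Ielpa and P. Beraldi (2019). The risk-averse profitable tour problem. \emph{Proceedings of ICORES 2019}.
\bibitem{GR} N. Goldberg and G. Rudolf (2017). On the complexity and approximation of the maximum expected value all-or-nothing subset. arXiv:1706.07406.
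\bibitem{GP} C. Gollier and J. W. Pratt (1996). Risk vulnerability and the tempering effect of background risk. \emph{Econometrica} 64, 1109--1123.
\bibitem{GS} P. Gritzmann and B. Sturmfels (1993). Minkowski addition of polytopes: computational complexity and applications to Gr\"obner bases. \emph{SIAM Journal on Discrete Mathematics} 6, 246--269.
\bibitem{Karp} R. M. Karp (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, Plenum, 85--103.
\bibitem{KRT} J. Kleinberg, Y. Rabani and \'E. Tardos (2000). Allocating bandwidth for bursty connections. \emph{SIAM Journal on Computing} 30, 191--217.
\bibitem{LD} J. Li and A. Deshpande (2010). Maximizing expected utility for stochastic combinatorial optimization problems. arXiv:1012.3189.
\bibitem{Loui} R. P. Loui (1983). Optimal paths in graphs with stochastic or multidimensional weights. \emph{Communications of the ACM} 26, 670--676.
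\bibitem{Pratt} J. W. Pratt (1964). Risk aversion in the small and in the large. \emph{Econometrica} 32, 122--136.
\bibitem{PZ} J. W. Pratt and R. J. Zeckhauser (1987). Proper risk aversion. \emph{Econometrica} 55, 143--154.
\bibitem{Topkis} D. M. Topkis (1979). Equilibrium points in nonzero-sum $n$-person submodular games. \emph{SIAM Journal on Control and Optimization} 17, 773--787.
\end{thebibliography}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{P:back}]
We smooth $U$, find a mixture of two translates with $\kappa>0$, and finally choose $P$.

\medskip
\textbf{Step 1: smoothing.}
Let $N_i$ be a sum of $i$ independent uniform variables on $[0,h]$. Put $f(x)=f_h(x)=\E\,U(x+N_6)$ and $\Delta U(x)=U(x+h)-U(x)$. One averaging makes the locally bounded function $U$ continuous, and each further averaging adds a derivative. So $f$ is non-decreasing and of class $C^5$, with
\[
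f^{(j)}(x)=h^{-j}\,\E\,\Delta^jU(x+N_{6-j}),\qquad 1\le j\le5.
\]
Since $U$ is monotone, it follows that
\begin{equation}\label{e:bound}
|f^{(j)}(x)|\le(2/h)^j\bigl(U(x+6h)-U(x)\bigr).
\end{equation}
If $f'(x)=0$, the non-negative function $\Delta U$ vanishes almost everywhere on $(x,x+5h)$. The formula for the derivatives then shows that
\begin{equation}\label{e:flat}
f'(x)=0\quad\Longrightarrow\quad f''(x)=f'''(x)=0.
\end{equation}

As $h\to0$, $f_h$ converges pointwise to the right-continuous version of $U$. If this limit is concave, it is continuous and equals $U$. So, if $U$ is not concave, we can fix a rational $h$ for which $f$ is not concave.

If $U$ is concave, every $f_h$ is concave and non-constant. We claim that, for some rational $h$, it is not of the form $A+Bu_\gamma$ with $B>0$ and $\gamma\ge0$. Otherwise write $f_h=A_h+B_hu_{\gamma_h}$. The function $U$ is continuous, and it is strictly increasing on $(-\infty,0]$ because it takes a positive value. Hence
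\[
e^{-\gamma_h}=\frac{f_h(0)-f_h(-1)}{f_h(-1)-f_h(-2)}
\]
has a positive limit, and $\gamma_h$ converges. Evaluating at $0$ and $-1$ shows that $A_h\to0$ and that $B_h$ has a positive limit. Then $U$ is CARA, a contradiction. We fix $h$ as in the claim.

\medskip
\textbf{Step 2: a change of variable.}
In Steps 2--4, $R$ stands for $R_f$. Where $f'>0$, put $y=\sqrt{f'}$ and $Q=y''/y$. From $R=-2y'/y$ we get
\begin{equation}\label{e:Q}
Q=\frac{R^2}{4}-\frac{R'}{2},\qquad Q'=-\frac{\kappa_f}{2}.
\end{equation}
So $Q$ is non-decreasing on any interval on which $f'>0$ and $\kappa_f\le0$.

If such an interval is unbounded to the left, then $Q\ge0$ on it. Suppose instead that $Q(x_1)<0$. Then $y''\le Q(x_1)y<0$ on $(-\infty,x_1]$. A positive concave function on this half-line is non-increasing, so $y\ge y(x_1)$ there. Thus $y''\le Q(x_1)y(x_1)<0$, which forces $y\to-\infty$ as $x\to-\infty$. This is impossible.

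\medskip
\textbf{Step 3: $U$ is not concave.}
We show that $f'(w)>0$ and $\kappa_f(w)>0$ for some $w$. Suppose not. Choose $x_0$ with $f''(x_0)>0$. By \eqref{e:flat}, $f'(x_0)>0$. Let $(a,b)$ be the connected component of $\{f'>0\}$ that contains $x_0$.

First, $a=-\infty$. Otherwise $f'(a)=0$, and \eqref{e:flat} gives $y(x)=o(x-a)$ as $x\downarrow a$. By the mean value theorem, $y'$ tends to zero along some sequence decreasing to $a$. As $Q$ is non-decreasing, there are $C,\eta>0$ with $C\eta^2<1$ and $Q\le C$ on $(a,a+\eta]\subset(a,b)$. Let $y^*>0$ be the maximum of $y$ on $[a,a+\eta]$. Integrating $y''\le Cy^*$ twice gives $y^*\le C\eta^2y^*$, a contradiction.

By Step 2, $y$ is convex on $(-\infty,b)$. Since $y'(x_0)>0$, it increases to the right of $x_0$, and so $b=\infty$. A positive function on $\R$ cannot be affine and non-constant, so $Q$ is not identically zero. Hence $Q\ge c^2$ on some half-line $[x_1,\infty)$, with $c>0$ and $x_1\ge x_0$. There $y'+cy>0$ and
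\[
(y'+cy)'=Qy+cy'\ge c\,(y'+cy).
\]
It follows that $(e^{cx}y)'\ge C'e^{2cx}$ for some $C'>0$. So $y$, $f'$ and $f$ grow exponentially. Since $f(x)\le U(x+6h)$, this contradicts admissibility.

In this case we take $w_1=w_2=w$ and $\alpha=0$.

\medskip
\textbf{Step 4: $U$ is concave.}
Choose $x_0$ such that $f<0$ and $f'>0$ on $(-\infty,x_0]$. If $\kappa_f(w)>0$ for some $w\le x_0$, take $w_1=w_2=w$ and $\alpha=0$. Assume from now on that $\kappa_f\le0$ on this half-line.

\emph{Behavior at $-\infty$.} By Step 2, $4Q(x)\to\gamma^2$ as $x\to-\infty$, for some $\gamma\ge0$. By \eqref{e:Q}, the non-negative function $r(t)=R(-t)$ satisfies $r'=(4Q(-t)-r^2)/2$. Fix $\eta>0$. For all large $t$, we have $r'\le-\eta^2/4$ whenever $r\ge\gamma+\eta$, and $r'\ge\eta^2/4$ whenever $r\le\gamma-\eta$. So $r$ eventually stays within $\eta$ of $\gamma$. Therefore $R\to\gamma$ and $R'\to0$ at $-\infty$.

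The function $Q'\ge0$ is integrable at $-\infty$. Hence $\kappa_f(x_i)\to0$, and so $R''(x_i)\to0$, along some sequence $x_i\to-\infty$. We have $f'''/f'=R^2-R'$ and $f''''/f'=-R^3+3RR'-R''$. Thus
\begin{equation}\label{e:jet}
\frac{(f',f'',f''',f'''')(x_i)}{f'(x_i)}\longrightarrow(1,-\gamma,\gamma^2,-\gamma^3).
\end{equation}
For large $i$, concavity gives $f(x_i)\le f(x_i+1)-f'(x_i+1)<-f'(x_i+1)$. Since $R\to\gamma$, we obtain
\begin{equation}\label{e:neg}
\limsup_{i\to\infty}\frac{f(x_i)}{f'(x_i)}\le-e^{-\gamma}.
\end{equation}

\emph{The second point.} We claim that $e^{\gamma x}f''(x)$ is not convex on $\R$. If it were, it would be constant, being non-positive. For $\gamma=0$, the condition $f'\ge0$ would then make $f$ affine, which Step 1 excludes. For $\gamma>0$, we would have $f'=C_1+C_2e^{-\gamma x}$ with $C_1,C_2\ge0$, and both constants would be positive by Step 1. With $t=C_2e^{-\gamma x}/f'(x)\in(0,1)$, formula \eqref{e:kappa} would give $\kappa_f=\gamma^3t(1-t)^2>0$ everywhere, against our assumption. This proves the claim. Hence there is a point $w_2$ with
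\begin{equation}\label{e:second}
\bigl(\gamma^2f''+2\gamma f'''+f''''\bigr)(w_2)<0.
\end{equation}

\emph{The mixture.} Let $\Psi(z_1,z_2,z_3,z_4)=z_1^2z_4-2z_1z_2z_3+z_2^3$. By \eqref{e:kappa}, a function $g$ with $g'>0$ has $\kappa_g>0$ exactly where $\Psi(g',g'',g''',g'''')<0$. At the limit point in \eqref{e:jet}, $\Psi$ vanishes and has gradient $(0,\gamma^2,2\gamma,1)$. For $\tau>0$, consider
\[
g_i(x)=\frac{f(x_i+x)}{f'(x_i)}+\tau f(w_2+x).
\]
Then $g_i'(0)\ge1$. As $i\to\infty$, the value of $\Psi$ on the derivatives of $g_i$ at $0$ tends to $\tau$ times the left-hand side of \eqref{e:second}, plus $O(\tau^2)$. Fix $\tau$ so small that this limit is negative and $\tau f(w_2)<e^{-\gamma}$. For large $i$ we then have $x_i<w_2$, $\kappa_{g_i}(0)>0$ and, by \eqref{e:neg}, $g_i(0)<0$. Take $w_1=x_i$, and choose $\alpha\in(0,1)$ so that $(1-\alpha)f(w_1+x)+\alpha f(w_2+x)$ is a positive multiple of $g_i(x)$.

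\medskip
\textbf{Step 5: the choice of $P$ and $\beta$.}
In all cases, $\bar U(x)=(1-\alpha)f(w_1+x)+\alpha f(w_2+x)$ now satisfies $\bar U'(0)>0$ and $\kappa_{\bar U}(0)>0$. If $U$ is concave, also $\bar U(0)<0$. Since $\kappa_{\bar U}>0$ near $0$, the derivative $R'_{\bar U}$ cannot vanish on an interval there. A small common shift of $w_1$ and $w_2$ therefore gives $\lambda_{\bar U}(0)\ne0$ as well. All these conditions are open, so we may take $w_1,w_2,\alpha$ rational.

Let $\ell=w_2-w_1+6h$. The values $U(i\ell)$ are positive for large integers $i$, and subexponential growth implies
\[
\liminf_{i\to\infty}\frac{U((i+1)\ell)}{U(i\ell)}=1.
\]
For $P=i\ell-w_1$ we have $\bar U(P)\ge U(i\ell)$, and \eqref{e:bound} gives
\[
|\bar U^{(j)}(P)|\le(2/h)^j\bigl(U((i+1)\ell)-U(i\ell)\bigr),\qquad1\le j\le4.
\]
So we can choose a rational $P>0$ with $\bar U(P)>0$ that makes the four ratios $|\bar U^{(j)}(P)|/\bar U(P)$ as small as we wish. For a suitable $P$, the function $\bar U(x)+\tau\bar U(x+P)$ then satisfies \eqref{e:good} for all
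\[
0\le\tau\le\frac{|\bar U(0)|+1}{\bar U(P)}.
\]
With $\beta=\tau/(1+\tau)$, this function is a positive multiple of $F$. Any rational $\tau>|\bar U(0)|/\bar U(P)$ in this range gives the positive background. When $U$ is concave, $\tau=-\bar U(0)/\bar U(P)$ gives the neutral one.
\end{proof}

\end{document}
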